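\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp reconstruction rates for optimally shaped thermometers in domains with separated eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how accurately $N$ thermometers, each reporting one mean temperature during $[0,T]$ with error $\epsilon$, recover the state at time $T$ of the Dirichlet heat equation in a smooth bounded domain or a box $\Omega\subset\mathbb R^d$, $d\ge2$. We assume a weak gap condition on the eigenvalues, and prove it almost surely for a random smooth perturbation of any smooth domain. In the plane, the least worst-case error over all shapes and locations, which may depend on $\epsilon$, is $\epsilon^{\theta^*+o(1)}$ with an explicit function $\theta^*$ of $NT/|\Omega|$. For $d\geq 3$ we find the exact asymptotics of its logarithm. For one thermometer of fixed shape, or a point, we also find the exact rate at almost every position and size. It is strictly worse than the optimal rate.
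\end{abstract}

\section{Introduction}

How much can a few thermometers tell us about the temperature in a body, and how much is gained by choosing their shapes? This article gives sharp answers in the limit of small measurement errors, without randomizing the initial data.

Gimperlein and Waters \cite{gw} ask for the best shape and location of a thermometer. They approach the question through the observability constant $C_T(\omega)$, whose randomized version is maximized in \cite{ptz}; see \cite{mpt} for large times. That constant presupposes a separate reading at every point of $\omega$. A thermometer, however, displays one number at a time, and this is the model we study. On an interval one such reading can give observability \cite{fr}, and related design problems are treated in \cite{ptz2,tz}. For $d\ge2$ finitely many readings never do, see \cite{ai}. What remains is conditional stability, of the kind studied for a single measurement in \cite{ch}. To our knowledge its sharp rate has not been determined, either for a given design or for the best one.\\

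Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a bounded connected domain which is smooth or a rectangular box. A Dirichlet solution of $u_t=\Delta u$ has the form
$$u(t,x)=\sum_j a_je^{-\lambda_jt}\phi_j(x),$$
with real orthonormal eigenfunctions $\phi_j$. A \emph{design} is an $N$-tuple $\nu=(\nu_1,\dots,\nu_N)$ of probability measures on $\Omega$, and its readings are $y_l(t)=\int u(t,x)\,d\nu_l(x)$. A thermometer with body $\omega$ corresponds to normalized Lebesgue measure on $\omega$, and a point thermometer to a Dirac mass. We seek to minimize
\begin{equation}\label{error}
\E(\nu,\epsilon)=\sup\big\{\|u(T)\|_{L^2}:\ \|u(0)\|_{L^2}\le1,\ \|y\|_{L^2(0,T)}\le\epsilon\big\}.
\end{equation}
By linearity, if $\|u(0)\|\le 1$ and the readings are known up to $\epsilon$, the worst-case error of the best reconstruction of $u(T)$ lies between $\E$ and $2\E$.

Some hypothesis on the spectrum is necessary: if an eigenvalue has multiplicity greater than $N$, every design misses an eigenfunction. We use the condition
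\begin{equation}\tag{G}\label{G}
\text{for every $\alpha>0$ there is $c_\alpha>0$ with }\ \lambda_{j+1}-\lambda_j\ge c_\alpha e^{-j^\alpha}\ \text{ for all } j.
\end{equation}
It holds, for example, for the rectangle with sides $1$ and $2^{1/4}$.

Put $L=\log(1/\epsilon)$ and $c_\Omega=(2\pi)^{-d}|B^d||\Omega|$. In the plane let
$$\tau=\frac{4\pi NT}{|\Omega|},\qquad g(\tau)=\operatorname{arccosh}\frac{e^\tau+3}{e^\tau-1},\qquad \theta^*(\tau)=\frac{\tau}{\tau+g(\tau)} .$$
The optimal rate is the following.

\begin{thm}\label{main}
Let $N\ge1$, $T>0$, $M\in(0,1)$, and set
$$\mathcal R^*=\theta^*(\tau)L\quad(d=2),\qquad \mathcal R^*=T\left(\frac{dN}{(d-2)c_\Omega}\,\frac{L}{\log L}\right)^{2/d}\quad(d\ge3).$$
a) As $\epsilon\to0$, $\ \E(\nu,\epsilon)\ge e^{-(1+o(1))\mathcal R^*}$, uniformly over all designs $\nu$.\\
b) If \eqref{G} holds, there are designs $\nu^\epsilon$ with $\E(\nu^\epsilon,\epsilon)=e^{-(1+o(1))\mathcal R^*}$.\\
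c) The designs in b) may be taken to consist of $N$ disjoint open semi-analytic subsets of $\Omega$, each of volume $M|\Omega|/N$.
\end{thm}

In the plane, $N$ thermometers with horizon $T$ thus have the same optimal H\"older exponent as one thermometer with horizon $NT$. The optimal bodies share the low modes among themselves in cyclic order, and they are blind to a long range of higher modes.

The second theorem shows that this shaping matters. Let $\nu$ be a probability measure on the closed unit ball, possibly $\delta_0$. For $x\in\Omega$ and $0<r<\operatorname{dist}(x,\partial\Omega)$ let $\nu_{x,r}$ be its image under $z\mapsto x+rz$. Put
$$\theta^\circ(\tau)=\frac2\pi\arcsin\Big(\tanh^2\frac\tau2\Big).$$

\begin{thm}\label{generic}
Assume \eqref{G} and let $N=1$. For almost every $(x,r)$ we have $\E(\nu_{x,r},\epsilon)=e^{-(1+o(1))\mathcal R^\circ}$ as $\epsilon\to0$, where
$$\mathcal R^\circ=\theta^\circ(\tau)L\quad(d=2),\qquad \mathcal R^\circ=T\left(\frac{(2\pi)^{2d}}{|S^d|^2|\Omega|^2}\,\frac{8TL}{\pi}\right)^{1/(d-1)}\quad(d\ge3).$$
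Moreover $\theta^\circ(\tau)<\theta^*(\tau)$ for every $\tau>0$.
\end{thm}

As $\tau\to0$ we have $\theta^\circ\sim\tau^2/2\pi$, whereas $\theta^*\sim\tau/\log(1/\tau)$. In three dimensions the two rates have the orders $L^{1/2}$ and $(L/\log L)^{2/3}$.

Generic domains have simple spectrum \cite{uh}. The next result is a quantitative form of this fact. The random family $\Omega_\xi$ is defined in the Appendix, and it lies in any prescribed $C^\infty$ neighborhood of $\Omega$.

\begin{thm}\label{gaps}
Let $\Omega$ be any smooth bounded domain. Almost surely, the eigenvalues of $\Omega_\xi$ satisfy $\lambda_{j+1}-\lambda_j\ge c\,e^{-C\log^2j}$ for some $c,C>0$ and all $j$. In particular, \eqref{G} holds for a $C^\infty$-dense set of domains.
\end{thm}

Optimality is asserted only at the level of these rates, and the optimal bodies depend on $\epsilon$. We do not determine the rate for $N\ge2$ randomly placed thermometers.\\

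Several ingredients come from elsewhere. Passing from equally spaced exponents to polynomials is used in \cite{ko} to disprove null controllability. Sensors shaped to select modes are known in structural control \cite{lm}, and we realize them through Markov's moment problem \cite{kn}. The threshold in Theorem \ref{generic} for $d\geq3$ is the edge of a saturated region in the sense of \cite{ra}. Theorem \ref{gaps} applies Minami's estimate \cite{mi} to boundary perturbations. The main step in Theorem \ref{main} a) is a determinant which converts $N$ arbitrary thermometers into a single one with horizon $NT$.

Section \ref{model} solves scalar model problems for exponential sums. Section \ref{proofs} deduces Theorems \ref{main} and \ref{generic}, and the Appendix proves Theorem \ref{gaps}.\\

\noindent\emph{Notation:} $B^d$ is the unit ball of $\mathbb R^d$ and $S^d$ the unit sphere of $\mathbb R^{d+1}$. We write $x_\pm=\max(\pm x,0)$ and $v_j=(\int\phi_j\,d\nu_l)_{l\le N}$, so that $y=\sum a_jv_je^{-\lambda_jt}$. Solutions may be complex valued. Constants $c,C>0$ may depend on $\Omega,N,T,M$ and on fixed auxiliary parameters, but not on $\epsilon$.

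\section{Reduction to model problems in the disk and half plane}\label{model}

We use Weyl's law with remainder, see \cite{se}, which is elementary for boxes:
\begin{equation}\label{weyl}
\#\{j:\lambda_j\le\lambda\}=c_\Omega\lambda^{d/2}+O(\lambda^{(d-1)/2}).
\end{equation}
Together with \eqref{G} it implies, uniformly for $\lambda_k\le\Lambda$ and for fixed $0<\delta\le1$,
\begin{equation}\label{cond}
\sum_{0<|\lambda_j-\lambda_k|\le\delta\Lambda}\log\frac{\Lambda}{|\lambda_j-\lambda_k|}\le\big(C\delta\log(2/\delta)+o(1)\big)\Lambda^{d/2}.
\end{equation}
Indeed, a subinterval of $[0,2\Lambda]$ of length $\ell\ge\sqrt\Lambda$ contains $O(\ell\Lambda^{d/2-1})$ eigenvalues. Those within $\sqrt\Lambda$ of $\lambda_k$ contribute $O(\Lambda^{(d-1)/2+\alpha})$ for every $\alpha>0$, and the others are summed dyadically.

The harmonic measure of the slit $[1,\infty)$ in the right half plane is
\begin{equation}\label{hm}
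h(\zeta)=\frac2\pi\re\arcsin\zeta=\frac2\pi\arcsin\frac{|\zeta+1|-|\zeta-1|}2\ \ge\ \frac2\pi\,\frac{\re\zeta}{1+|\zeta|}.
\end{equation}

\subsection*{Two dimensions}

Call an increasing positive sequence $\mu$ \emph{regular with slope $\gamma$} if it satisfies \eqref{G} and $\mu_j=\gamma j+O(\sqrt j)$. For $f\in\mathbb C^n$ write
$$y_f(t)=\sum_{j\le n}f_je^{-\mu_jt},\qquad |f|_t=\sum_{j\le n}|f_j|e^{-\mu_jt},\qquad\|y_f\|=\|y_f\|_{L^2(0,T)}.$$
Let $r=n^{3/4}$, and let $\Gamma$ be the curve of points at distance $r$ from $[0,\gamma n]$.

\begin{lem}\label{residue}
Let $\mu$ be regular. If $H$ is holomorphic on and inside $\Gamma$, except for simple poles among $\mu_1,\dots,\mu_n$, then its residues are bounded by $e^{o(n)}\sup_\Gamma|H|$.
\end{lem}
\begin{proof}
The product $W(z)=\prod_{j\le n}\frac{z-\mu_j}{z-\mu_j+2ir}$ has modulus at most $1$ for $\operatorname{Im} z\ge-r$. By the maximum principle, $|W'(\mu_k)\operatorname{Res}_{\mu_k}H|\le\sup_\Gamma|H|$. Further,
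$$-\log|W'(\mu_k)|\le\log 2r+\sum_{j\ne k}\log\Big(1+\frac{2r}{|\mu_j-\mu_k|}\Big).$$
The terms with $|j-k|\le C\sqrt n$ contribute $o(n)$ by \eqref{G}. For the others $|\mu_j-\mu_k|\ge\gamma|j-k|/2$, so they contribute $O(r\log n)$.
\end{proof}

\begin{lem}\label{transfer}
Let $\mu,\tilde\mu$ be regular with the same slope. For every $f\in\mathbb C^n$ there is $\tilde f\in\mathbb C^n$ such that
$$|\tilde f|_0\le e^{o(n)}|f|_0,\qquad\|\tilde y\|\le e^{o(n)}\|y\|,\qquad|f|_T\le e^{o(n)}\big(|\tilde f|_T+\|y\|\big).$$
Here $y=y_f$, quantities with a tilde are formed with $\tilde f$ and $\tilde\mu$, and $o(n)$ is uniform in $f$.
\end{lem}
\begin{proof}
Set
$$R_t(z)=\sum_j\frac{f_je^{-\mu_jt}}{z-\mu_j},\qquad Y(z)=\int_0^Ty(t)e^{zt}dt=e^{zT}R_T(z)-R_0(z),$$
and $\Theta(z)=\prod_{j\le n}(z-\mu_j)/(z-\tilde\mu_j)$. On and outside $\Gamma$ we have $|\Theta|^{\pm1}\le(1+C\sqrt n/r)^n=e^{o(n)}$. Define $\tilde f$ by $\tilde R_0=\Theta R_0$. Lemma \ref{residue} gives the first bound.

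For $0<t<T$, the residue theorem gives
$$\tilde y(t)-y(t)=\frac1{2\pi i}\int_{\re z=-r}(\Theta-1)\big(e^{zT}R_T-Y\big)e^{-zt}dz,$$
with the line oriented downwards. The term containing $R_T$ vanishes, as one sees by closing the contour to the left. The $L^2$ norm of $\Theta-1$ on the line is $e^{o(n)}$, because $|\Theta-1|\le Cn^{3/2}/|z|$ for $|z|\ge Cn^{3/2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give the second bound.

Finally, the numbers $f_je^{-\mu_jT}$ are the residues of
$$e^{-zT}R_0=(\tilde R_T-e^{-zT}\tilde Y)/\Theta.$$
On $\Gamma$ this function is bounded by $e^{o(n)}(|\tilde f|_T+\|\tilde y\|)$. Apply Lemma \ref{residue} again.
\end{proof}

\begin{pro}\label{disk}
Let $\mu$ be regular with slope $\gamma$, and put $\tau=\gamma T$, $\theta=\theta^\circ(\tau)$.\\
a) $|f|_T\le e^{ng(\tau)+o(n)}\|y_f\|$ for all $f\in\mathbb C^n$.\\
b) $|f|_T\le e^{o(n)}\|y_f\|^\theta|f|_0^{1-\theta}$ for all $f\in\mathbb C^n$.\\
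c) If $\theta<\theta'<1$, then for large $L$ there are $n=O(L)$ and $f\in\mathbb C^n$ with $|f|_0\le1$, $\|y_f\|\le e^{-L}$ and $|f|_T\ge e^{-\theta'L}$.
\end{pro}
\begin{proof}
By Lemma \ref{transfer}, used in both directions, we may assume $\mu_j=\gamma j$. Then $y_f(t)=P(e^{-\gamma t})$ with $P(s)=\sum f_js^j$. Let $q=e^{-\tau}$. Up to factors polynomial in $n$, the quantities $|f|_0$, $|f|_T$ and $\|y_f\|$ are the maxima of $|P|$ on $\{|s|=1\}$, on $\{|s|=q\}$ and on $[q,1]$.

a) The Green function $G$ of $[q,1]$ with pole at infinity satisfies
$$\cosh G(s)=\frac{|s-q|+|s-1|}{1-q}.$$
Its maximum on $|s|=q$ is $G(-q)=g(\tau)$. Now use the Bernstein--Walsh inequality $|P|\le e^{nG}\max_{[q,1]}|P|$.

b) Put $\varrho=\tanh(\tau/2)$. The map $\zeta=\varrho\frac{1+s}{1-s}$ takes the unit disk slit along $[q,1]$ to the slit half plane in \eqref{hm}. It takes $|s|=q$ to the circle with diameter $[\varrho^2,1]$. On this circle $|\zeta+1|-|\zeta-1|$ is least at $\varrho^2$, the image of $-q$, and $h(\varrho^2)=\theta$. The two-constants theorem gives the claim.

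c) Fix $\rho>1$ close to $1$ and a small $\delta>0$. Write the harmonic measure of $[q,\rho]$ in the disk of radius $\rho$ as $\re w$, with $w$ holomorphic off the slit. Let $\chi$ be a smooth function of $\re w$ with values in $[0,1]$, equal to $1$ where $\re w\le1-\delta$ and to $0$ where $\re w\ge1-\delta/2$. On a disk of radius between $1$ and $\rho$ we have $\bar\partial(\chi e^{-Aw})=O(e^{-(1-\delta)A})$ as $A\to\infty$. Subtracting a Cauchy transform and truncating the Taylor series, we obtain a polynomial with
$$P_0=\chi e^{-Aw}+O(e^{-(1-\delta)A})\qquad\text{on } |s|\le1 .$$
Since $\re w(-q)\to\theta$ as $\rho\to1$, suitable fixed $\rho,\delta,A$ give a polynomial $P_1=P_0/2$ and a number $A'>0$ such that $|P_1|\le1$ on the unit disk, $|P_1|\le e^{-A'}$ on $[q,1]$, and $|P_1(-q)|>e^{-\theta'A'}$. Take $P=sP_1^{\lceil L/A'\rceil}$. The strict inequality absorbs all factors $e^{o(L)}$.
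\end{proof}

\subsection*{Higher dimensions}

For the rest of this section let $d\ge3$ and assume \eqref{G}. Let $\sigma(\lambda)=\frac d2c_\Omega\lambda^{d/2-1}$ be the Weyl density, and put
\begin{equation}\label{beta}
\kappa=\sqrt{\frac{8TL}\pi},\qquad\beta(\Lambda)=4\int_0^{\sqrt\Lambda}\sigma(\Lambda-x^2)\,dx=\frac{|S^d||\Omega|}{(2\pi)^d}\Lambda^{(d-1)/2}.
\end{equation}
Given a fixed $\rho>0$, define $\Lambda$ by $\beta(\Lambda)=\rho\kappa$, and let $n=\#\{j:\lambda_j<\Lambda\}$. Then $n\asymp\kappa\sqrt\Lambda$, $\Lambda=o(n)$ and $n=o(L)$. For $\rho=1$ we have $T\Lambda=\mathcal R^\circ$.

We work in the half plane $\re p>0$, where $z=\Lambda-p^2$, and set
$$p_j=\sqrt{\Lambda-\lambda_j},\qquad B(p)=\prod_{j\le n}\frac{p-p_j}{p+p_j}.$$
The same product without its $k$-th factor is denoted by $B_k$.

\begin{pro}\label{below}
Let $\rho<1$, $\eta>0$, and let $L$ be large. Suppose that $\sum_{j\geq 1}|f_j|\le1$ and that $y(t)=\sum f_je^{-\lambda_jt}$ satisfies $|y|\le e^{-L}$ on $[0,T]$. Then $|f_k|\le e^{-cn}$ whenever $\lambda_k\le(1-\eta)\Lambda$.
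\end{pro}
\begin{proof}
The two-constants theorem and \eqref{hm} with $\zeta=T/t$ give
$$|y(se^{i\varphi})|\le\exp\Big(-\frac{\kappa^2\cos\varphi}{4(s+T)}\Big),\qquad s>0,\ |\varphi|<\pi/2.$$
For $z=-|z|e^{-2i\varphi}$, the function $R(z)=\sum f_j/(\lambda_j-z)$ is the integral of $y(t)e^{zt}$ over the ray $\arg t=\varphi$. The integrand is bounded by $e^{-|z|s\cos\varphi}$. By the arithmetic--geometric mean inequality, it is also bounded by $\exp(T|z|-\kappa\re\sqrt{-z})$. Fix $\delta\in(0,1)$ with $(1-\delta)^2>\rho$. Interpolating the two bounds gives
$$|R(z)|\le(\delta|z|\cos\varphi)^{-1}\exp\big(T|z|-(1-\delta)\kappa\re\sqrt{-z}\big).$$

The function $H(p)=R(\Lambda-p^2)B(p)$ is holomorphic for $\re p>0$, and termwise estimation shows $|H|\le1$ for $\re p\ge1$. If $A$ is a large constant, then $\re\sqrt{p^2-\Lambda}\ge(1-\delta)\re p$ on the arc $|p|=A\sqrt\Lambda$. The maximum principle on $\{\re p\ge1,\ |p|\le A\sqrt\Lambda\}$ therefore yields
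$$\log|H(p)|\le-(1-\delta)^2\kappa\re p+o(n).$$
We have $|H(p_k)|=|f_kB_k(p_k)|/4p_k^2$ and $p_k\ge\sqrt{\eta\Lambda}$. By \eqref{weyl} and \eqref{cond},
$$-\log|B_k(p_k)|=\int_0^{\sqrt\Lambda}\log\Big|\frac{p_k+x}{p_k-x}\Big|\,2x\,\sigma(\Lambda-x^2)\,dx+o(n)\le\beta(\Lambda)p_k+o(n).$$
The last inequality holds because $\sigma(\Lambda-x^2)$ decreases in $x$ and
$$\int_0^bx\log\Big|\frac{p+x}{p-x}\Big|dx=bp+\frac{b^2-p^2}2\log\Big|\frac{b+p}{b-p}\Big|\le2bp\qquad(b,p>0).$$
Hence $\log|f_k|\le-((1-\delta)^2-\rho)\kappa p_k+o(n)$.
\end{proof}

The next proposition shows, in dual form, that the threshold $\rho=1$ is sharp.

\begin{pro}\label{above}
Let $\rho>1$, $\eta>0$, and let $L$ be large. There is $k\le n$ with the following property. If $F$ is entire,
$$|F(z)|\le\exp\big(L+T(\re z)_--\eta(\re z)_+\big),$$
$F(\lambda_j)=0$ for $j\le n$, $j\ne k$, and $|F(\lambda_j)|\le1$ for $j>n$, then $|F(\lambda_k)|\le e^{-cn}$.
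\end{pro}
\begin{proof}
Put $f(p)=F(\Lambda-p^2)$ and $S=\max(1,\sup_{\lambda\ge\Lambda}|F(\lambda)|)$.

\emph{Step 1: Growth of $f$.} On the strip $0<\re w<\pi/2$ consider
$$F\Big(\Lambda-\frac{2L}{\pi T}\sin w\tan w\Big)\exp\Big(-\frac{2L}\pi(w+\tan w)\Big).$$
This function is bounded, because $\re\tan w\ge0$ and
$$\re\big((\sin w-1)\tan w\big)=\re\big(\tan(\tfrac\pi4-\tfrac w2)-\cos w\big)\le1 .$$
On both edges $\tan w$ is imaginary. The product $\sin w\tan w$ is nonpositive on the left edge and imaginary on the right edge. So the function is bounded by $S$ on the edges, and hence in the strip.

Near $w=0$, the substitution $p=(2L/\pi T)^{1/2}\sin w/\sqrt{\cos w}$ is odd, real and invertible. Thus $\frac{2L}\pi(w+\tan w)$ is $L$ times an odd real power series in $p/\sqrt L$, and its linear term is $\kappa p$. For $\re p\ge0$ and $|p|^2\le cL$ we obtain
\begin{equation}\label{outer}
\log|f(p)|\le\log S+\kappa\re p\,\big(1+C|p|^2/L\big).
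\end{equation}
With a larger $C$ this extends to $|p|^2\le AL$ for any fixed $A$. To see this, use the two-constants theorem on the half disk of radius $2\sqrt{AL}$, where $\log|f|\le CL$.

\emph{Step 2: The zeros of $f$.} On the arc $|p|=\sqrt n$ we have $-\log|B_k(p)|\le C\sqrt\Lambda\re p=o(\kappa)\re p$. Apply the maximum principle to $f/B_k$ on this half disk, and use
$$\log\Big|\frac{p-p_j}{p+p_j}\Big|\le-\frac{2p_j\re p}{|p+p_j|^2}.$$
Weyl's law then gives, uniformly for $|p|\le A\sqrt\Lambda$ and $\re p\geq 0$,
\begin{equation}\label{inner}
\log|f(p)|\le\log S+\big(\kappa-I(p)+o(\kappa)\big)\re p,\qquad I(p)=\int_0^{\sqrt\Lambda}\frac{4x^2\sigma(\Lambda-x^2)}{|p+x|^2}dx .
\end{equation}
In passing from the sum to the integral, one discards the $p_j\le\delta\sqrt\Lambda$ and then lets $\delta\to0$. The quotient $I/\kappa$ is a fixed continuous function of $p/\sqrt\Lambda$, and
\begin{equation}\label{I}
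I(0)=\rho\kappa,\qquad I(i\xi)\ge\rho\kappa-2\pi\xi\sigma(\Lambda)\quad(\xi\geq0).
\end{equation}
Choose $k$ so that $p_k/\sqrt\Lambda$ tends to a small positive constant. Then \eqref{inner} gives $\log|F(\lambda_k)|\le\log S-cn$. It remains to prove $S\le e^{o(n)}$.

\emph{Step 3: The bound for $S$.} If $S>1$, then $S=|f(i\xi)|$ for some $0\le\xi\le\sqrt{L/\eta}$. Put $\ell=\Lambda^{1/4}$ and $D=2\xi\sigma(\Lambda+\xi^2)$. Since $f$ is even, on the disk $|p-i\xi|\le\ell$ we have
$$\log|f(p)|\le\log S+b|\re p|,\qquad b=\min(C\kappa,\ \pi D-c\kappa).$$
For $\xi\ge A\sqrt\Lambda$ with $A$ large this follows from \eqref{outer}, and for smaller $\xi$ from \eqref{inner} and \eqref{I}. The maximum principle forces $b\ge0$, so $\xi\ge c'\sqrt\Lambda$.

By \eqref{weyl}, each subinterval $J$ of $[\xi-\ell,\xi+\ell]$ now contains $D(|J|+o(\ell))$ of the numbers $\xi_j=\sqrt{\lambda_j-\Lambda}$, $j>n$. At these points $|f(i\xi_j)|\le1$. Keeping every $m$-th point for a suitable $m\geq1$, we replace $D$ by a density $D'$ with $b+c\kappa\le\pi D'=O(\kappa)$.

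Let $Q$ be the Lagrange polynomial which interpolates $f$ at these $O(\kappa\ell)=O(n\Lambda^{-1/4})$ points. By \eqref{G}, their mutual distances are at least $e^{-L^\alpha}$ for any fixed $\alpha>0$ and large $L$. Hence $|Q|\le e^{o(n)}$ on the disk. If $S\ge2\max|Q|$, Jensen's formula for $f-Q$ would give
$$\log(S/2)+(2-o(1))D'\ell\le\log(2S)+2b\ell/\pi,$$
which is false for large $L$. Therefore $S\le e^{o(n)}$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{generic}}\label{proofs}

We have $|\phi_j|\le Cj^C\phi_1$, by elliptic regularity and Hopf's lemma in a smooth domain and by inspection in a box. In particular $|v_j|\le Cj^C$ for all designs. By \eqref{error}, every solution satisfies
\begin{equation}\label{hom}
\|u(T)\|\le\E\max\big(\|u(0)\|,\ \|y\|/\epsilon\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} a)]
Let $d=2$, $\gamma=4\pi/|\Omega|$ and $n=\lfloor NL/(\tau+g(\tau))\rfloor$. Then
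\begin{equation}\label{balance}
T\lambda_n=\theta^*L+o(L),\qquad ng(\tau)/N=(1-\theta^*)L+O(1).
\end{equation}
We may assume $\E<e^{-T\lambda_n}$. On the first $n$ modes, \eqref{hom} then gives $\|u(T)\|\le K\|y\|$ with $K=\E/\epsilon$. By duality, after the substitution $s=T-t$, there are row vectors
$$F_j(z)=\int_0^Te^{zs}\psi_j(s)\,ds,\qquad\|\psi_j\|_{L^2}\le K,\qquad F_j(\lambda_m)v_m=\delta_{jm}\quad(j,m\le n).$$
Let $z_j=\gamma j+i$ for $0\le j\le n$. Fix $k$ in this range and form the $N\times N$ matrix
$$\mathbf F(z)=\mathrm{Id}-\sum_{j=1}^n\frac{z-z_k}{\lambda_j-z_k}\,v_jF_j(z).$$
Then $\mathbf F(z_k)=\mathrm{Id}$ and $\mathbf F(\lambda_m)v_m=0$. The vectors $v_m$, $m\le n$, which belong to one eigenvalue are independent by biorthogonality. Thus $\det\mathbf F$ vanishes at $\lambda_1,\dots,\lambda_n$, counted with multiplicity. It follows that
$$D=\Theta\det\mathbf F,\qquad \Theta(z)=\frac{\prod_{j\ne k}(z-z_j)}{\prod_{j=1}^n(z-\lambda_j)},$$
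is entire, and $D(z_j)=0$ for $j\ne k$. By \eqref{weyl},
$$|D(z_k)|\ge\prod_{j\ne k}\big(1+C\sqrt n/|j-k|\big)^{-1}=e^{-o(n)}.$$
As in Lemma \ref{transfer}, $|\Theta|\le e^{o(n)}$ on and outside $\Gamma$. Inside $\Gamma$ we apply the maximum principle to $e^{-NTz}D$. Altogether,
$$|D(z)|\le e^{o(n)}(1+K)^N(1+|z|)^Ne^{NT(\re z)_+},\qquad z\in\mathbb C .$$

Multiply $D$ by $\int e^{zs}\chi(s)\,ds$, where $0\le\chi\in C_c^\infty(0,\eta)$ has integral $1$ and $\eta<1$. At $z_k$ this factor has modulus at least $\cos\eta$. The Paley--Wiener theorem now gives a family biorthogonal to $e^{z_0s},\dots,e^{z_ns}$ in $L^2(0,NT+\eta)$, with norms at most $e^{o(n)}(1+K)^N$. Consequently, every coefficient of a polynomial $P$ of degree $n$ is bounded by
$$e^{o(n)}(1+K)^N\max_{[1,\,e^{\tau+\gamma\eta}]}|P| .$$
The Chebyshev polynomial of this interval has $|P(-1)|=\cosh(ng(\tau+\gamma\eta))$. As $\eta$ is arbitrary, $1+K\ge e^{ng(\tau)/N-o(n)}$. Now \eqref{balance} gives $\E\ge e^{-\theta^*L-o(L)}$.

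Let $d\ge3$. For fixed $\rho>0$ put $\Lambda=\rho\mathcal R^*/T$, and let $n$ be the number of eigenvalues below $\Lambda$. If $m=n/N+O(1)$, then
\begin{equation}\label{balance3}
m=o(L),\qquad m\log(m/\Lambda)=(\rho^{d/2}+o(1))L .
\end{equation}
Take $\rho>1$ and $m=\lfloor(n-1)/N\rfloor$. Some unit datum in the first $n$ modes satisfies the $Nm$ linear conditions $y(0)=\dots=y^{(m-1)}(0)=0$. Taylor's formula gives $\|y\|\le n^C(\Lambda T)^m/m!\le\epsilon$, whereas $\|u(T)\|\ge e^{-T\Lambda}$. Let $\rho\downarrow1$.
\end{proof}

The optimal bodies come from the following lemma. We write $v_j^l$ for the components of $v_j$.

\begin{lem}\label{shapes}
There are $j_0$ and $C$ with the following property. Put
$$J_l=\{j:\ j\le j_0\ \text{ or }\ j\equiv l \bmod N\}.$$
For large $n$ and any $n'\ge n$, there are disjoint open semi-analytic sets $\omega_1,\dots,\omega_N$ of volume $M|\Omega|/N$ such that $|v_j^l|\ge n^{-C}$ for $j\in J_l\cap[1,n]$, and $v_j^l=0$ for all other $j\le n'$.
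\end{lem}
\begin{proof}
Take a function in $C_c^\infty(\Omega)$ with values in $[0,1/N)$ and integral $M|\Omega|/N$. Its eigenfunction expansion converges in the norm $\sup|\cdot|/\phi_1$. Truncating, adding a small multiple of $\phi_1$ and normalizing, we obtain $b_0\in\operatorname{span}(\phi_1,\dots,\phi_{j_0})$ with the same integral and $c\phi_1\le b_0\le(1-c)/N$. Set
$$b_l=t_l\Big(b_0+n^{-A}\sum_{j\in J_l,\ j\le n}\phi_j\Big),$$
where $A$ is large and $t_l=1+o(1)$ restores the integral. These densities have the required moments against $1,\phi_1,\dots,\phi_{n'}$, and $b_l>0$, $\sum b_l<1$.

Let $\mathcal K$ be the convex, weak-$*$ compact set of $N$-tuples of nonnegative densities with sum at most $1$. Among the elements $(b_l')$ of $\mathcal K$ which have the same moments as $(b_l)$, maximize $\sum_ll\int b_l'\phi_{n'+1}$. The prescribed moments are interior to the set of moments of $\mathcal K$, since the $b_l$ can be perturbed freely on a ball. Hence Lagrange multipliers exist: there are functions
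$$q_l\in l\phi_{n'+1}+\operatorname{span}(1,\phi_1,\dots,\phi_{n'})$$
such that the maximizer also maximizes $\sum\int b_l'q_l$ over all of $\mathcal K$. The analytic functions $q_0=0,q_1,\dots,q_N$ are distinct, so any two agree only on a null set. The maximizer therefore consists of the indicator functions of the sets $\omega_l=\{q_l>q_m\text{ for all }m\ne l\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b), c)]
Choose $n$ as in the proof of a), now with $\rho<1$ if $d\ge3$. Apply Lemma \ref{shapes} with $\lambda_{n'}\ge L^2$, and let $u$ be admissible in \eqref{error}. For fixed $0<\eta<T$, the modes beyond $n'$ contribute $O(e^{-\eta L^2})$ to the readings on $[\eta,T]$. Therefore
\begin{equation}\label{filtered}
\Big\|\sum_{j\in J_l,\ j\le n}a_jv_j^le^{-\lambda_jt}\Big\|_{L^2(\eta,T)}\le2\epsilon .
\end{equation}
The modes $j>n$ contribute at most $e^{-T\lambda_{n+1}}$ to $\|u(T)\|$.

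If $d=2$, the sequence $(\lambda_j)_{j\in J_l}$ is regular with slope $N\gamma$. Proposition \ref{disk} a), applied on $[\eta,T]$, gives
$$|a_j|e^{-\lambda_jT}\le\epsilon\exp\Big(\frac nNg(\tau-N\gamma\eta)+o(n)\Big),\qquad j\le n .$$
Use \eqref{balance} and let $\eta\to0$.

If $d\ge3$, take $\eta=T/2$, $J=J_l\cap[1,n]$ and $m=|J|$. For $k\in J$ let
$$F(z)=\Big(\frac{e^{zT/2m}-1}{z}\Big)^m\prod_{j\in J\setminus\{k\}}(z-\lambda_j).$$
On the imaginary axis, $|z-\lambda_j||e^{zT/2m}-1|/|z|\le2+\Lambda T/2m\le3$. Hence $F(z)=\int_0^{T/2}e^{zs}\psi(s)\,ds$ with $\|\psi\|_{L^2}\le C3^m$. By \eqref{cond}, $|F(\lambda_k)|\ge(\Lambda/m)^me^{-Cm}$. Pair the sum in \eqref{filtered} with $\psi(T-t)$. By \eqref{balance3},
$$|a_k|e^{-\lambda_kT}\le\exp\big(-(1-\rho^{d/2}-o(1))L\big).$$
This is negligible, so $\E\le2e^{-\rho\mathcal R^*}$ for small $\epsilon$. Finally let $\rho\uparrow1$ sufficiently slowly as $\epsilon\to0$.
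\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
We first show that for almost every $(x,r)$ all $v_j$ are nonzero and
\begin{equation}\label{visible}
\log|v_j|=o(\lambda_j).
\end{equation}
The function $v_j(x,r)=\int\phi_j(x+rz)\,d\nu(z)$ is analytic on the connected open set $U=\{x\in\Omega,\ |r|<\operatorname{dist}(x,\partial\Omega)\}$. By interior estimates, it extends to a complex neighborhood of any compact subset, independent of $j$, with the bound $e^{C\sqrt{\lambda_j}}$.

We have $v_j(x,0)=\phi_j(x)$, and the $L^2$ norm of $\phi_j$ on a fixed ball is at least $e^{-C\sqrt{\lambda_j}}$ by \cite[Theorem 3]{aewz}. Propagation of smallness for analytic functions along a chain of balls \cite[Theorem 4]{aewz} shows that each small ball in $U$ contains a point where $|v_j|\ge e^{-C\sqrt{\lambda_j}}$. Apply Cartan's minimum modulus estimate on the lines through this point. The part of the ball where $\log|v_j|<-\lambda_j^{3/4}$ then has measure at most $C\exp(-c\lambda_j^{1/4})$. The Borel--Cantelli lemma proves \eqref{visible}.

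\emph{The case $d=2$.} Take $f$ from Proposition \ref{disk} c) and put $a_j=f_j/v_j$. By \eqref{visible}, this datum is admissible in \eqref{error} after multiplication by $e^{-o(L)}$. Hence $\E\ge e^{-\theta'L-o(L)}$ for every $\theta'>\theta^\circ$.

Conversely, let $u$ be admissible, fix $\eta>0$, and choose $n$ with $\lambda_n\sim2L/\eta$. For $t\ge\eta$, the modes beyond $n$ contribute $o(\epsilon)$ to $y(t)$ and $u(t)$. Apply Proposition \ref{disk} b) with horizon $T-\eta$ to $f_j=a_jv_je^{-\eta\lambda_j}$, $j\le n$. Using \eqref{visible} and letting $\eta\to0$, we get $\E\le e^{-\theta^\circ L+o(L)}$.

\emph{The case $d\ge3$.} Let $u$ be admissible and put $f_j=a_jv_je^{-\eta\lambda_j}$. Then $\sum|f_j|\le C$, and every derivative of $y$ is uniformly bounded on $[\eta,T]$. By interpolation, $|y|\le C\epsilon^{1-\eta}$ there. Apply Proposition \ref{below} with $T-\eta$ and $(1-\eta)L$ in place of $T$ and $L$. Since $\Lambda=o(n)$, it follows from \eqref{visible} that $|a_k|\le e^{-cn}$ for $\lambda_k\le(1-\eta)\Lambda$. Thus $\E\le2e^{-(1-\eta)T\Lambda}$. Letting $\eta\to0$ and $\rho\uparrow1$ gives the upper bound for $\E$.

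For the lower bound fix $\rho>1$, let $\beta(\Lambda)=\rho\kappa$, and suppose $\E\le\frac12e^{-T\Lambda}$. Write $a_\le$ and $a_>$ for the parts of $a$ with $j\le n$ and $j>n$. Since $\|a_\le\|\le e^{T\Lambda}\|u(T)\|$, inequality \eqref{hom} yields
$$\|a_\le\|\le\|a_>\|+\|y\|/\epsilon .$$
For each $k\le n$, the Hahn--Banach theorem gives $F_0(z)=\int_0^Te^{-zt}\psi(t)\,dt$ with $\|\psi\|_{L^2}\le e^L$ such that $v_jF_0(\lambda_j)=\delta_{jk}$ for $j\le n$ and $|v_jF_0(\lambda_j)|\le1$ for $j>n$.

Choose $\eta>0$ with $\rho\sqrt{T/(T+\eta)}>1$. By \eqref{visible}, the function $F=e^{-\eta z}F_0/(1+\sqrt T)$ satisfies the hypotheses of Proposition \ref{above} with horizon $T+\eta$. But $|F(\lambda_k)|\ge e^{-C\Lambda}$, a contradiction for large $L$. Let $\rho\downarrow1$.

\emph{Comparison of the exponents.} Let $q$ and $G$ be as in Proposition \ref{disk}. The function $G(s)-\log|s/q|$ is subharmonic, bounded and nonconstant for $|s|>q$, so it is less than $g(\tau)$ there. Hence $1-G/(\tau+g(\tau))$ is positive on the unit circle and equals $1$ on $[q,1]$. It therefore strictly exceeds the harmonic measure of $[q,1]$ in the slit disk. Evaluation at $-q$ gives $\theta^*>\theta^\circ$.
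\end{proof}

\begin{rem}
Use the bodies as actuators, each driven by a scalar control. By duality, all data of norm $1$ can be steered to norm at most $\delta$ with controls of $L^2$ norm at most $K$ if and only if $\|u(T)\|\le K\|y\|+\delta\|u(0)\|$ for all free solutions. For a planar domain satisfying \eqref{G}, Theorem \ref{main} thus shows that the least cost over all shapes is $\delta^{-g(\tau)/\tau+o(1)}$ as $\delta\to0$.
\end{rem}

\section{Appendix: Eigenvalue gaps for random domains}

Let $\Omega$ be smooth, with outer normal $\mathbf n$. Fix $0\le\chi\in C_c^\infty(B^d)$ equal to $1$ near $0$, and let $Z_i$ be a maximal $2^{-i}$-separated subset of $\partial\Omega$. Let the $\xi_{i,x}$ be independent and uniform on $[-1,1]$. For small $\delta>0$ define
$$\Omega_\xi=(\mathrm{Id}+X_\xi)\Omega,\qquad X_\xi=\delta\sum_{i\ge1}e^{-i^2}\sum_{x\in Z_i}\xi_{i,x}\,\chi\big(2^i(\cdot-x)\big)\,\mathbf n(x).$$
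Then $\|X_\xi\|_{C^m}\le C_m\delta$ for every $m$.

We use Minami's estimate \cite{mi,gv} in the following form. Let $H$ be a fixed real symmetric $m\times m$ matrix, and let $\xi_1,\dots,\xi_m$ be independent and uniform on $[-1,1]$. Then the probability that $H-\operatorname{diag}\xi$ has at least two eigenvalues in an interval $J$ is at most $C(m|J|)^2$, with an absolute constant $C$.

\begin{proof}[Proof of Theorem \ref{gaps}]
Put $s=2^{-i}$ and $a=\delta e^{-i^2}$. We show that for all $i,j$,
\begin{equation}\label{prob}
\mathbb P\big(\lambda_{j+1}-\lambda_j\le as^d\big)\le Cj^Cs .
\end{equation}
Letting $i\to\infty$ then proves almost sure simplicity. Taking $s\asymp j^{-C-2}$ and applying the Borel--Cantelli lemma proves the theorem.

In proving \eqref{prob} we may assume $s\le cj^{-A}$ for any fixed $c,A>0$. We write $O_*(\cdot)$ for bounds up to a fixed power of $1/s$. Note that $a$ is smaller than every power of $s$.

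Condition on all levels other than $i$. Let $\Omega_0=\Phi(\Omega)$ be the domain obtained by setting the variables of level $i$ to zero, and denote its eigenpairs by $(\mu_k,\phi_k)$. These domains are uniformly smooth, and $\Omega_\xi=(\mathrm{Id}+aX)\Omega_0$ with $\|X\|_{C^3}=O_*(1)$. Let $\mathcal X=X\cdot\nabla+\frac12\operatorname{div}X$. After the unitary change of variables, the Dirichlet Laplacian of $\Omega_\xi$ becomes
$$-\Delta+a[\mathcal X,-\Delta]+O_*(a^2):\ (H^2\cap H_0^1)(\Omega_0)\to L^2(\Omega_0).$$
Green's formula gives
\begin{equation}\label{hadamard}
\langle[\mathcal X,-\Delta]\phi_k,\phi_l\rangle=(\mu_k-\mu_l)\langle\mathcal X\phi_k,\phi_l\rangle-\int_{\partial\Omega_0}(X\cdot\mathbf n)\,\partial_{\mathbf n}\phi_k\,\partial_{\mathbf n}\phi_l .
\end{equation}

Let $I\ni j$ be the maximal block of consecutive indices whose successive gaps $\mu_{k+1}-\mu_k$ are at most $\sqrt a$. Since $\mu_k\asymp k^{2/d}$, we have $I\subset[1,Cj]$. The eigenvalues in question move by $O_*(a)$, so the event in \eqref{prob} requires $j+1\in I$. Put $w=(\partial_{\mathbf n}\phi_k)_{k\in I}$. The block is at distance at least $\sqrt a$ from the rest of the spectrum. By perturbation theory for an isolated group of eigenvalues and \eqref{hadamard}, the $\lambda_k$ with $k\in I$ agree up to $O_*(a^{3/2})$ with the eigenvalues of
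\begin{equation}\label{effective}
\operatorname{diag}(\mu_k)_{k\in I}-a\int_{\partial\Omega_0}(X\cdot\mathbf n)\,ww^T .
\end{equation}

Identity \eqref{hadamard} for the field $x$ reads $\int_{\partial\Omega_0}(x\cdot\mathbf n)ww^T=2\operatorname{diag}(\mu_k)+O_*(\sqrt a)$. Moreover $\|w\|_{C^1}\le Cj^C$. Hence $\max_{x\in Z_i}|w(\Phi x)\cdot e|\ge c$ for every unit vector $e$. Choose $|I|$ points $x_l\in Z_i$ which maximize the absolute determinant of the vectors $w(\Phi x_l)$. By Cramer's rule, every $w(\Phi x)$, $x\in Z_i$, is a combination of these vectors with coefficients in $[-1,1]$. Their matrix therefore has an inverse of norm at most $Cj$.

Now condition on all variables except $\xi_l=\xi_{i,x_l}$. The contribution of $\xi_l$ to \eqref{effective} is
$$-as^{d-1}\xi_l\big(c_l\,w(\Phi x_l)w(\Phi x_l)^T+O(j^Cs)\big),\qquad c_l\asymp1 .$$
After division by $as^{d-1}$, the event in \eqref{prob} implies that a matrix
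$$H_0-W(\operatorname{diag}\xi)W^T,\qquad \|W\|+\|W^{-1}\|\le Cj^C,$$
has two eigenvalues within $\eta=Cj^Cs$ of each other. Here $H_0$ and $W$ are fixed by the conditioning.

All eigenvalues of this matrix lie within $\|W\|^2$ of the spectrum of $H_0$. The pair therefore lies in one of $O(j^C/\eta)$ fixed intervals $[E-2\eta,E+2\eta]$. In that case $W^{-1}(H_0-E)W^{-T}-\operatorname{diag}\xi$ has two eigenvalues of modulus at most $2\eta\|W^{-1}\|^2$. By Minami's estimate this has probability $O(j^C\eta^2)$. Summing over the intervals gives \eqref{prob}.
\end{proof}

\end{document}
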